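\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\operatorname{Pr}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\EX}{\mathrm{EX}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Two Convex Programs Learn Sparse Polynomial\\ Threshold Functions with Nasty Noise}
\author{Claude}
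\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng and Shen (2023) gave an algorithm that learns degree-$d$ polynomial threshold functions of $K$ out of $n$ Gaussian attributes under nasty noise, with a sample size polylogarithmic in $n$ and a noise tolerance independent of $n$ and $K$. We give a short proof of their theorem, which also lowers the factor $K^{4d}$ in the sample size to $K^{2d}$. The learner solves one semidefinite program and one linear program. The analysis has two main steps: 1)~a lemma on real random variables, which shows that reweighting the sample under a one-sided second-moment constraint estimates the Chow vector, and 2)~one directional derivative, which shows that the linear program turns this estimate into an accurate classifier.
\end{abstract}

\section{Introduction}

A degree-$d$ polynomial threshold function (PTF) on $\R^n$ is the sign of a polynomial of degree at most $d$. Let $\calH_{d,K}$ be the class of those whose polynomial involves at most $K$ variables. A learner for $\calH_{d,K}$ is \emph{attribute-efficient} if its sample size grows only polylogarithmically with $n$. We consider such learners in the corruption model of \cite{BEK02}.

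\begin{definition}[PAC learning with nasty noise]
Fix a distribution $D$ on $\R^n$, a target $f\in\calH_{d,K}$ and $\eta\in[0,\frac12)$. Asked for $N$ samples, the adversary $\EX(\eta)$ draws a multiset $S$ of $N$ independent points from $D$ and labels them by $f$. Knowing these and the learner's algorithm, it overwrites up to $\eta N$ labeled points as it pleases and hands over the result. The learner seeks $\hat f$ for which $\err:=\Pr_D(\hat f\ne f)$ is at most $\epsilon$ with probability $1-\delta$.
\end{definition}

The generic reduction of \cite{KL93} tolerates only a noise rate that decays with $K$, while the robust PTF learner of \cite{DKS18} takes $n^{O(d)}$ samples. The theorem of Zeng and Shen \cite{ZS23} avoids both drawbacks. Their argument runs an iterative filter built from polynomials of degree $2d$, tracks its progress against a clean sample satisfying seven conditions, and then calls the reconstruction algorithm of \cite{TTV09,DDFS14}. We know of no later proof. This note gives one with no filter, two conditions on the clean sample, and no imported result on robust estimation or reconstruction.

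\subsection{Main results}

\begin{assumption}
$D=\mathcal N(0,I_n)$.
\end{assumption}

\begin{theorem}[Theorem~\ref{thm:main}, informal]\label{thm:informal}
There are absolute constants $C,c>0$ such that, if $\eta\le c\,\epsilon^{d+1}/d^{2d}$, then $\calH_{d,K}$ can be PAC learned from $\big(Cd^2K\log\frac{4n}{\delta}\big)^{2d}/\epsilon^{2d+2}$ samples of $\EX(\eta)$ in time $(nd/\epsilon)^{O(d)}$. The hypothesis is a degree-$d$ PTF.
\end{theorem}

\begin{remark}[Sample complexity]
Theorem~\ref{thm:main} is Theorem~19 of \cite{ZS23}, with the factor $d^{5d}K^{4d}\log^{5d}(\cdot)$ in the sample size lowered to $d^{3d}K^{2d}\log^{4d}(\cdot)$.
\end{remark}

\begin{remark}[Noise tolerance]
That theorem has two clauses: a general error bound, and the tolerance $\epsilon^{d+1}/d^{2d}$. In \cite{ZS23} the second is derived by substituting into the first, but for fixed $d$ this gives error of order $\epsilon\log^{d/(2d+2)}(1/\epsilon)$ rather than $\epsilon$. We prove both clauses as stated. Appendix~\ref{app:two} serves only to remove this logarithm.
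\end{remark}

\begin{remark}[Running time]
We use general convex solvers, so the constant in the exponent is larger than a filter would need. Like \cite{ZS23}, we ignore the rounding of real numbers and omit factors $\log^{O(d)}(1/\delta)$ from running times.
\end{remark}

\subsection{Overview of main techniques}

We keep the plan of \cite{DKS18,ZS23}: estimate the Chow vector $\chi$, which lists the Hermite coefficients of $f=\sign(p)$ up to degree $d$, and then recover $f$ from it.

\medskip\noindent
{\bfseries 1) Estimation is a one-dimensional question.}
We keep as much of the sample as possible subject to second moments being at most about $1$ in all sparse directions. Deleting points can only decrease second moments, so the untouched points are feasible and little is deleted. In each sparse direction the weighted sample therefore has nearly the right distribution function. This accounts for nearly all of its second moment, and too little is left for the tails to move the mean.

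\medskip\noindent
{\bfseries 2) Reconstruction is a linear program.}
Every polynomial $q$ of degree at most $d$ has $\E|q|\ge\E[fq]=\inner{\chi}{q}$, with equality for $q=p$. Given $u\approx\chi$, we therefore minimize $\E|q|$ subject to $\inner uq=1$. Moving the minimizer toward $p$ cannot improve it, and this forces $p-q$ to be small on most of the set where $\sign(q)\neq f$. By anti-concentration that set has small measure.

\subsection{Related works}

Besides \cite{ZS23}, the closest work is \cite{DKS18}, which combines robust estimates of Chow parameters \cite{Cho61} with the Carbery--Wright inequality. The sparsity of $\chi$ in the Hermite basis, and hard thresholding to exploit it, are taken from \cite{ZS23}. We reprove both.

Reweighting under a variance constraint is the soft outlier removal of \cite{ABL17}. Sparse versions, based on the relaxation of \cite{dGJL07}, appear in \cite{BDLS17} for mean estimation and in \cite{SZ21,ZS25} for halfspaces. Our semidefinite constraint is a dual form of that relaxation. Lemma~\ref{lem:1d} is a variant of the usual resilience argument in robust statistics. Comparing one-dimensional distribution functions, as it does, follows \cite{ZJS22}.

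Normalizing a linear program by a correlation constraint is a device of \cite{PV13}, and studying anti-concentration through higher derivatives goes back to Kane \cite{Kan12,Kan14}. We have not seen Theorem~\ref{thm:lp} or Lemma~\ref{lem:two} elsewhere. Without attribute efficiency, \cite{DKKLZ24} achieve error $O_{c,d}(\eta^{1-c})+\epsilon$ for every $c>0$, using a decision list of PTFs.

\subsection{Roadmap}

Section~\ref{sec:prelim} sets notation, Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:analysis} analyzes it, and Section~\ref{sec:con} concludes. Two probabilistic estimates are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

{\bfseries Vectors and matrices.}
We write $\norm\cdot$ for the Euclidean norm of a vector or tensor, and $\norm R_{\max}$ for the largest absolute entry of a matrix. A vector is $s$-sparse if it has at most $s$ nonzero entries. The vector $\mathrm H_k(v)$ keeps the $k$ entries of $v$ of largest magnitude, so it is a nearest $k$-sparse vector to $v$.

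\medskip\noindent
{\bfseries Probability.}
For a finite multiset $S$, the symbols $\E_S$ and $\Pr_S$ refer to the uniform distribution on $S$. Logarithms are natural and $z_+=\max\{z,0\}$. The letter $C$ denotes a large absolute constant that may change from line to line.

\medskip\noindent
{\bfseries Polynomials.}
Let $\calP$ be the space of polynomials on $\R^n$ of degree at most $d$. Its dimension is $M=\binom{n+d}d\le(2n)^d$. Let $m(x)\in\R^M$ list its orthonormal Hermite basis. We identify $g\in\calP$ with its coefficient vector, so that $g(x)=\inner g{m(x)}$ and $\norm g^2=\E_D[g^2]$. Sparsity of $g$ always refers to this vector. We write the target as $f=\sign(p)$ with $0\neq p\in\calP$, so $fp=|p|$ everywhere.

The Chow vector $\chi:=\E_D[f\,m]$ has $\norm\chi\le1$ by Bessel's inequality. If a basis polynomial involves a variable that $f$ ignores, then integrating that variable first shows that its entry in $\chi$ is zero. Hence $\chi$ is $k$-sparse, where $k:=\binom{K+d}d\le(2K)^d$.

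We use three classical facts.

\begin{fact}[Hypercontractivity {\cite[Chapters 9 and 11]{OD14}}]\label{fact:hyper}
For $g\in\calP$ and real $\ell\ge2$, we have $(\E_D|g|^\ell)^{1/\ell}\le\ell^{d/2}\norm g$ and $\E_D|g|\ge e^{-d}\norm g$.
\end{fact}

\begin{fact}[Carbery--Wright {\cite[Theorem 8]{CW01}}]\label{fact:cw}
For nonzero $g\in\calP$ and $t>0$, we have $\Pr_D(|g|\le t\norm g)\le Cd\,t^{1/d}$.
\end{fact}

\begin{fact}[VC theory {\cite{BEHW89}, \cite[Chapter 4]{AB99}}]\label{fact:vc}
For a family of sets of VC dimension $V\ge1$, with probability $1-\delta$ an i.i.d.\ sample of size at least $C(V+\log\frac1\delta)/\alpha^2$ estimates all their probabilities to within $\alpha$. Intersections of two affine halfspaces of $\R^s$ have VC dimension at most $Cs$.
\end{fact}

\noindent
{\bfseries Reserved symbols.}
The algorithm has an accuracy parameter $\alpha\in(0,\frac12]$. With $C_0$ a large absolute constant, put
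\[
\tau:=\eta+\alpha,\qquad N(s):=\Big\lceil \frac{s^2}{\alpha^2}\Big(C_0\log\frac{4n}\delta\Big)^{2d}\Big\rceil .
\]

\section{Main Algorithms}\label{sec:alg}

\begin{algorithm}[ht]
\caption{Reweight and reconstruct}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The adversary $\EX(\eta)$ and parameters $d,K,\alpha,\delta$.
\STATE Request $N=N(2k)$ samples $(x_i,y_i)$ from $\EX(\eta)$.
\STATE Over $w\in[0,\frac1N]^N$ and symmetric $R\in\R^{M\times M}$, maximize $\sum_iw_i$ to within $\alpha$ subject to
\begin{equation}\label{eq:sdp}
\textstyle\sum_i w_i\,m(x_i)m(x_i)^\top\preceq I+R,\qquad\norm R_{\max}\le\alpha/(2k).
\end{equation}
\STATE Set $v\gets\sum_iw_iy_i\,m(x_i)\big/\sum_iw_i$ and $u\gets\mathrm H_k(v)$.
\STATE Generate a multiset $T$ of $N(M)$ independent standard Gaussian points.
\STATE Find $q\in\calP$ minimizing $\E_T|q|$ subject to $\inner uq=1$, and \textbf{return} $\hat f=\sign(q)$.
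\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} is the whole learner. It does not need to know $\eta$. If $w=0$ or $u=0$ it returns the constant $1$. On the good event of Section~\ref{sec:analysis}, this happens only when our error bounds are vacuous.

\subsection{Reweighting}

Step~2 is a semidefinite program. To keep its coefficients bounded, fix $w_i=0$ whenever $\norm{m(x_i)}^2>2MN$. In the remaining variables the feasible region is bounded and contains the box $0\le w_i\le1/(4MN^2)$, $\norm R_{\max}\le\alpha/(2M)$. The ellipsoid method therefore finds a feasible $\alpha$-optimal point in time polynomial in $N$ and $M$.

The constraint is deliberately one-sided. The two-sided Frobenius test of \cite{ZS23} relies on their Lemma~30, which bounds the $L^2$-norm of $\inner A{mm^\top-I}$ in terms of $d$ alone for sparse $A$ of unit Frobenius norm. For $d\ge2$ that bound fails: $s^{-1/2}\sum_{j=2}^{s+1}(x_1^2x_j^2-1)$ has this form, and its second moment is $2s+6$. Our proof needs no bound of this kind.

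\subsection{Reconstruction}

Step~5 is a linear program. The points of $T$ are unlabeled and are generated by the learner, so they cost no samples. The total running time is polynomial in $N(M)$.

\section{Performance Guarantees}\label{sec:analysis}

Randomness enters the analysis only through the following two conditions.

\begin{definition}[Good set]\label{def:good}
A finite multiset $S\subset\R^n$ is \emph{$s$-good} if
\begin{enumerate}
\item $\norm{\E_S[mm^\top]-I}_{\max}\le\alpha/s$; and
\item $|\Pr_S(F)-\Pr_D(F)|\le\alpha$ for every set $F=\{fg_1>t_1,\ fg_2>t_2\}$, where $g_1,g_2\in\calP$ are $s$-sparse and $t_1,t_2\in\R$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:good}
A multiset of at least $N(s)$ independent draws from $D$ is $s$-good with probability at least $1-\delta/2$.
\end{proposition}

The proof consists of two union bounds and is in Appendix~\ref{app:good}. In Sections~\ref{sec:rew} and~\ref{sec:rec} we assume that the clean sample $S$ is $2k$-good, that $T$ is $M$-good, and that $\tau\le\frac14$. We also fix a real $\ell\ge2$, which appears only in the analysis, and put
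\[
\zeta:=40\,\ell^{d/2}\tau^{1-1/\ell}.
\]
Note that $\zeta\ge\alpha$.

\subsection{Analysis of reweighting}\label{sec:rew}

\begin{lemma}\label{lem:1d}
Let $g\in\calP$ have norm $1$, let $Y=f(x)g(x)$ with $x\sim D$, and let $\theta\in(0,1]$. Suppose a real random variable $Z$ satisfies
\[
\E Z^2\le1+\theta\qquad\text{and}\qquad|\Pr(Z>t)-\Pr(Y>t)|\le\theta\quad\text{for all }t\in\R.
\]
Then $|\E\phi(Z)-\E\phi(Y)|\le5\,\ell^{d/2}\theta^{1-1/\ell}$ for every $1$-Lipschitz $\phi:\R\to\R$.
\end{lemma}

\begin{proof}
Let $B=\ell^{d/2}\theta^{-1/\ell}\ge1$. By Fact~\ref{fact:hyper}, $\E(Y^2-B^2)_+\le B^{2-\ell}\,\E|Y|^\ell\le\theta B^2$. Since $\E Y^2=1$,
\[
\E\min\{Z^2,B^2\}=\int_0^B2t\Pr(|Z|>t)\,dt\ \ge\ \E\min\{Y^2,B^2\}-2\theta B^2\ \ge\ 1-3\theta B^2 .
\]
Subtracting this from $\E Z^2\le 1+\theta$ gives $\E(Z^2-B^2)_+\le4\theta B^2$. Now use $(|z|-B)_+\le(z^2-B^2)_+/B$:
\begin{align*}
|\E\phi(Z)-\E\phi(Y)|&\le\int_\R|\Pr(Z>t)-\Pr(Y>t)|\,dt\\
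&\le2\theta B+\E(|Z|-B)_++\E(|Y|-B)_+ .
\end{align*}
In fact $(|z|-B)_+\le(z^2-B^2)_+/(2B)$, because $|z|+B\ge2B$ when $|z|\ge B$. So the right-hand side is at most $2\theta B+2\theta B+\frac12\theta B\le5\theta B$.
\end{proof}

\begin{theorem}[Chow vector estimation]\label{thm:chow}
The vector $u$ of Step~3 satisfies $\norm{u-\chi}\le\zeta$.
\end{theorem}

\begin{proof}
Give weight $1/N$ to the untouched samples and $0$ to the others, and take $R=\E_S[mm^\top]-I$. This is feasible by Part~1 of Definition~\ref{def:good}. (Taking the trace there shows that $\norm{m(x)}^2\le2MN$ on $S$.) Hence the computed weights satisfy $1-\tau\le\sum_iw_i\le1$.

Let $W$ be the distribution that picks $(x_i,y_i)$ with probability proportional to $w_i$. Both $W$ and the uniform distribution on the corrupted sample give the $i$-th sample mass at least $w_i$. So they are within $\tau$ in total variation, and $W$ is within $\tau+\eta$ of the uniform distribution on the clean labeled sample.

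Let $g$ be a $2k$-sparse unit vector, so that $\norm g_1^2\le2k$, and let $Z=y\,g(x)$ with $(x,y)\sim W$. Part~2 of Definition~\ref{def:good} and \eqref{eq:sdp} give
\[
|\Pr(Z>t)-\Pr_D(fg>t)|\le\tau+\eta+\alpha=2\tau,\qquad
\E Z^2\le\frac{1+g^\top Rg}{1-\tau}\le\frac{1+\alpha}{1-\tau}\le1+4\tau .
\]
Lemma~\ref{lem:1d} with $\theta=4\tau$ and $\phi(z)=z$ yields $|\inner g{v-\chi}|\le\zeta/2$.

Let $\Lambda$ be the union of the supports of $u$ and $\chi$. As $|\Lambda|\le2k$, the restriction of $v-\chi$ to $\Lambda$ has norm at most $\zeta/2$. The vector $u$ is at least as close to $v$ as $\chi$ is, and $u$ and $\chi$ agree off $\Lambda$. Thus $\norm{(v-u)_\Lambda}\le\norm{(v-\chi)_\Lambda}\le\zeta/2$, and the triangle inequality finishes the proof.
\end{proof}

\subsection{Analysis of reconstruction}\label{sec:rec}

We prove two error bounds. The first uses Fact~\ref{fact:cw}. The second is needed only to remove the logarithm from the noise tolerance. It uses the following variant of Fact~\ref{fact:cw}, proved in Appendix~\ref{app:two}.

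\begin{lemma}\label{lem:two}
If $g_1,g_2\in\calP$ are orthonormal and $t>0$, then $\Pr_D(|g_1|\le t,\ |g_2|\le t)^{d-1/4}\le(Cd^3)^d\,t$.
\end{lemma}

\begin{theorem}\label{thm:lp}
The output of Algorithm~\ref{alg:main} satisfies
\[
\text{\rm(a)}\quad\err^{d+1}\le(Cd)^d\zeta,\qquad\qquad\text{\rm(b)}\quad\err^{d+3/4}\le(Cd^3)^d\zeta .
\]
\end{theorem}

\begin{proof}
We may assume $\zeta\le e^{-d}/2$ and $\err>4\zeta$, since otherwise both bounds follow from $\err\le1$. Because $T$ is $M$-good, Lemma~\ref{lem:1d} applies with $\theta=\alpha$ to $Z=f(x)g(x)$, $x\sim T$, for every unit $g\in\calP$. Taking $\phi(z)=z$ and $\phi(z)=|z|$, and using Theorem~\ref{thm:chow}, we get for all $g\in\calP$
\begin{equation}\label{eq:T}
\big|\E_T[fg]-\inner ug\big|\le2\zeta\norm g,\qquad\big|\E_T|g|-\E_D|g|\big|\le\zeta\norm g .
\end{equation}
By Fact~\ref{fact:hyper}, $\inner up\ge\E_D|p|-\zeta\norm p\ge e^{-d}\norm p/2$. So we may rescale $p$ to have $\inner up=1$, and then $\norm p\le2e^d$.

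Put $r=p-q$ and $A=\{fq<0\}$. Then $\inner ur=0$. Also $r\ne0$ because $\err>0$, and $\Pr_D(A)=\err$ because $q\ne0$. On $A$ we have $fr=|p|+|q|=|r|$.

Consider the right derivative of $\lambda\mapsto|q(x)+\lambda r(x)|$ at $0$. It equals $fr$ where $fq>0$, it equals $|p|=fr$ where $q=0$, and it equals $-fr$ on $A$. In all cases it is $fr-2|r|\mathbf 1_A$. Since $q+\lambda r$ is feasible in Step~5 and $q$ is optimal, the average of this derivative over $T$ is nonnegative. With \eqref{eq:T} this gives
\[
\E_T\big[|r|\mathbf 1_A\big]\le\tfrac12\E_T[fr]\le\zeta\norm r .
\]
Let $t=4\zeta/\err$ and $F=A\cap\{fr>t\norm r\}$. Markov's inequality gives $\Pr_T(F)\le\err/4$. Part~2 of Definition~\ref{def:good} then gives $\Pr_D(F)\le\err/4+\alpha\le\err/2$. Therefore
\begin{equation}\label{eq:small}
\Pr_D(A\setminus F)\ge\err/2,\qquad\text{and}\qquad|p|\le|r|\le t\norm r\ \text{ on }A\setminus F .
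\end{equation}

(a) Fact~\ref{fact:cw} applied to $r$ gives $\err/2\le Cd\,(4\zeta/\err)^{1/d}$, which rearranges to the claim.

(b) By Fact~\ref{fact:hyper}, \eqref{eq:T} and optimality, $e^{-d}\norm q/2\le\E_T|q|\le\E_T|p|\le2\norm p$. Hence $\norm r\le C^d$. The polynomials $p$ and $r$ are linearly independent, because $\inner up=1$, $\inner ur=0$ and $r\neq0$. If $g=ap+br$ has norm $1$, then $|a|=|\inner ug|\le2$ and $|b|\norm r\le1+2\norm p$. By \eqref{eq:small}, $|g|\le(|a|+|b|)\,t\norm r\le C^dt$ on $A\setminus F$. Lemma~\ref{lem:two}, applied to an orthonormal basis of the span of $p$ and $r$, gives $(\err/2)^{d-1/4}\le(Cd^3)^d\zeta/\err$.
\end{proof}

\subsection{Main results}

It remains to choose $\ell$ and $\alpha$.

\begin{proposition}\label{prop:error}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\text{\rm(a)}\quad\err\le Cd\,\Big(\tau\log^{d/2}\frac e\tau\Big)^{\frac1{d+1}},\qquad\qquad
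\text{\rm(b)}\quad\err^{d+1}\le C\,d^{2d}\,\tau .
\]
\end{proposition}

\begin{proof}
Both bounds are vacuous if $\frac14<\tau<1$, so let $\tau\le\frac14$. By Proposition~\ref{prop:good}, $S$ and $T$ are good with probability $1-\delta$. Theorem~\ref{thm:lp} then holds for every $\ell\ge2$. For (a), take $\ell=\log(e/\tau)$ in Theorem~\ref{thm:lp}(a) and note that $\tau^{-1/\ell}\le e$.

For (b), take $\ell=32(d+1)$. Raise the two bounds of Theorem~\ref{thm:lp} to the powers $\frac78$ and $\frac18$ and multiply them:
\[
\err^{(d+1)(1-1/\ell)}=\err^{d+1-1/32}\le(Cd^{5/4})^d\zeta\le(Cd^{7/4})^d\,\tau^{1-1/\ell}.
\]
Since $d/(1-1/\ell)\le d+1$, this gives $\err^{d+1}\le(Cd^{7/4})^{d+1}\tau$. Finally, $(Cd^{7/4})^{d+1}/d^{2d}$ is bounded over all $d\ge1$.
\end{proof}

As in \cite{ZS23}, let $\beta_t=2\,(c_0\log\frac1t+c_0d)^d\,t$, where $c_0>1$ is an absolute constant and $\beta_0=0$.

\begin{theorem}[PAC guarantees]\label{thm:main}
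There are absolute constants $C,c_1,c_2$ and an algorithm with the following property. Given $\epsilon_0,\delta\in(0,1)$, it requests at most $C\,d^{3d}K^{2d}\epsilon_0^{-2}\log^{4d}\frac{nd}{\epsilon_0\delta}$ samples from $\EX(\eta)$ and returns a degree-$d$ PTF $\hat f$. For every $f\in\calH_{d,K}$, with probability at least $1-\delta$,
\[
\Pr_D(\hat f\ne f)\le c_1d\,\Big(\sqrt{\eta(\beta_\eta+\beta_{\epsilon_0})}+\epsilon_0\Big)^{\frac1{d+1}} .
\]
If $\epsilon\in(0,1)$, $\epsilon_0=\epsilon^{d+1}/(c_2d^{2d})$ and $\eta\le\epsilon_0/2$, then on the same event $\Pr_D(\hat f\ne f)\le\epsilon$, and the running time is $(nd/\epsilon)^{O(d)}$.
\end{theorem}

\begin{proof}
Take $c_1,c_2\ge e$. If $\epsilon_0>1/e$, the first bound is vacuous and the second clause does not apply, so no samples are needed. Otherwise let $L=\log(e/\epsilon_0)\ge2$ and run Algorithm~\ref{alg:main} with $\alpha=\epsilon_0/(dL)^d$.

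Both $L$ and $\log\frac{4n}\delta$ are at most $2\log\frac{nd}{\epsilon_0\delta}$. Hence $N(2k)\le C^dd^{2d}K^{2d}\epsilon_0^{-2}\log^{4d}\frac{nd}{\epsilon_0\delta}$. This is within the stated bound because $C^d/d^d$ is bounded.

Next, $\log(e/\alpha)=L+d\log(dL)\le(dL)^2$, so
\[
\tau\log^{d/2}\frac e\tau\le\eta\log^{d/2}\frac e\eta+\alpha\log^{d/2}\frac e\alpha\le\sqrt{\eta\beta_\eta}+\epsilon_0 .
\]
The first error bound now follows from Proposition~\ref{prop:error}(a). In the second clause $\tau\le2\epsilon_0$, so Proposition~\ref{prop:error}(b) gives $\err\le\epsilon$ once $c_2\ge2C$. There $1/\alpha=(d/\epsilon)^{O(d)}$, and the running time is polynomial in $N(M)=(nd/\epsilon)^{O(d)}$.
\end{proof}

The second clause uses only $\alpha\le\epsilon_0$. Choosing $\alpha=\epsilon_0$ gives Theorem~\ref{thm:informal}.

\section{Conclusion}\label{sec:con}

The theorem of Zeng and Shen follows from one comparison of real random variables and one first-order optimality condition. Theorem~\ref{thm:lp}(b) also shows that the exponent $1/(d+1)$ is not the limit of learning from Chow vectors. We do not know whether an attribute-efficient learner can reach the error $\eta^{1-c}$ of \cite{DKKLZ24}.

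\appendix

\section{Proof of Proposition~\ref{prop:good}}\label{app:good}

Let $S$ consist of $N\ge N(s)$ independent draws from $D$.

\emph{Part 1.} An entry $X$ of $\E_S[mm^\top]-I$ is a mean-zero polynomial of degree at most $2d$ in $nN$ independent Gaussians. By Cauchy--Schwarz and Fact~\ref{fact:hyper}, $\E X^2\le\max_a\E_D[m_a^4]/N\le16^d/N$. Apply Fact~\ref{fact:hyper} to $X$ itself with $\ell=2\log\frac{4n}\delta$. Markov's inequality for $|X|^\ell$ gives
\[
\Pr\big(|X|>(4e\ell)^d/\sqrt N\big)\le e^{-d\ell}=\Big(\frac\delta{4n}\Big)^{2d}.
\]
For $C_0\ge8e$ the threshold is at most $\alpha/s$. There are $M^2\le(2n)^{2d}$ entries, so Part~1 fails with probability at most $\delta/4$.

\emph{Part 2.} Fix index sets of size $\min\{s,M\}$ containing the supports of $g_1$ and $g_2$. There are at most $M^{2s}$ choices. The sets $F$ are then preimages, under $x\mapsto f(x)m(x)$, of intersections of two halfspaces in at most $2s$ fixed coordinates. So they have VC dimension at most $Cs$. Apply Fact~\ref{fact:vc} with failure probability $\delta/(4M^{2s})$. This requires at most $Csd\,\alpha^{-2}\log\frac{4n}\delta\le N(s)$ points, so Part~2 fails with probability at most $\delta/4$. \qed

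\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

Let $\nabla^jg$ be the tensor of all $j$-th order partial derivatives of $g$. We use two more general facts about Gaussian space.

\begin{fact}[{\cite[Lemma 1.6]{KM22}}, building on \cite{Kan14}]\label{fact:km}
There is an absolute constant $C_1\ge1$ such that for $g\in\calP$ and $\theta\in(0,1)$, with probability at least $1-\theta$ over $x\sim D$, we have $\norm{\nabla^jg(x)}\le(C_1d^3/\theta)\norm{\nabla^{j-1}g(x)}$ for all $1\le j\le d$.
\end{fact}

\begin{fact}[Gaussian concentration {\cite[Theorem 5.5]{BLM13}}]\label{fact:conc}
If $\psi:\R^n\to\R$ is $1$-Lipschitz, then $\E_D\,e^{a(\psi-\E_D\psi)}\le e^{a^2/2}$ for all $a\in\R$.
\end{fact}

Write $3\theta$ for the probability in the lemma, and assume $\theta>0$. By Fact~\ref{fact:km} there is a set $G$ with $\Pr_D(G)\ge\theta$ on which
\[
\norm{\nabla^jg_i}\le\xi:=t\,(C_1d^3/\theta)^{d-1}\qquad(i=1,2,\quad 0\le j\le d-1).
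\]

\emph{Step 1: some unit combination of $g_1,g_2$ also has a small $d$-th derivative.}
The function $h=\sum_i\norm{\nabla^{d-1}g_i}^2$ is a nonnegative polynomial of degree at most $2$. Rotations of $\R^n$ preserve $D$ and all the norms involved, so we may assume that
\[
h(x)=\min h+\sum_{j}\lambda_j(x_j-b_j)^2,\qquad\lambda_1\ge\dots\ge\lambda_n\ge0 .
\]
Comparing coefficients of $x_j^2$ shows that $\lambda_j=\sum_i\norm{\partial_j\nabla^{d-1}g_i}^2$. Put $\sigma=\sum_{j\ge2}\lambda_j$. Then $2\sum_{j<j'}\lambda_j\lambda_{j'}=\sum_j\lambda_j\sum_{j'\ne j}\lambda_{j'}\ge\sigma^2$.

A standard normal $z$ satisfies $\E e^{-a(z-b)^2/2}\le(1+a)^{-1/2}$ for $a\ge0$ and $b\in\R$. Since $h\le2\xi^2$ on $G$, it follows that
\[
\frac{\sigma^2}{2\xi^4}\le\prod_j\Big(1+\frac{\lambda_j}{\xi^2}\Big)\le\Big(\E_D\,e^{-h/(2\xi^2)}\Big)^{-2}\le\frac{e^2}{\theta^2}.
\]
Thus $\sigma\le4\xi^2/\theta$.

Choose $g=a_1g_1+a_2g_2$ with $a_1^2+a_2^2=1$ so that the constant $\partial_1^dg$ vanishes. Every nonzero entry of the symmetric tensor $\nabla^dg$ then has an index other than $1$ in one of its $d$ positions. By symmetry and Cauchy--Schwarz,
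\[
\norm{\nabla^dg}^2\le d\sum_{j\ge2}\norm{\partial_j\nabla^{d-1}g}^2\le d\sigma .
\]
Hence $J:=\big(\sum_{j=0}^d\norm{\nabla^jg}^2\big)^{1/2}$ satisfies $J^2\le2d\xi^2+d\sigma\le6d\xi^2/\theta$ on $G$.

\emph{Step 2: $J$ is rarely that small.}
Since $g\ne0$, the function $J$ is positive everywhere. Since $\nabla^{d+1}g=0$, we have $\norm{\nabla J}^2\le\sum_{j=1}^{d+1}\norm{\nabla^jg}^2\le J^2$. So $\log J$ is $1$-Lipschitz, and Fact~\ref{fact:conc} with $a=2$ and $a=-4$ gives
\[
\E_D[J^2]\cdot\big(\E_D[J^{-4}]\big)^{1/2}\le e^6 .
\]
The first factor is at least $\norm g^2=1$. Restricting to $G$ shows that the second is at least $\theta^{3/2}/(6d\xi^2)$. Therefore $\theta^{3/4}\le C\sqrt d\,\xi$. Substituting the value of $\xi$ gives $(3\theta)^{d-1/4}\le(Cd^3)^d\,t$. \qed

\end{document}
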